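# On the Dimension Thresholds of Isotropic Score Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging the empirical score of a diffusion model over a coordinate cube can make the denoising ODE interpolate between equally spaced training points on a coordinate axis. We study how far this extends to convolution with rotation-invariant probability kernels, which may depend on the time and on the training set. All results concern the ODE run to zero noise. In ambient dimension $d\le 3$, a spherical average reproduces the effect with bounded loss. For $d\ge4$ and any training set on a line, every such smoothing with finite score-matching loss returns a training point almost surely. For data in a $k$-dimensional subspace, the same holds when $d\ge 13k^2$, and it can fail when $k\le d<k^2/(4\log(k+1))$. If the loss is unconstrained, filling even one gap of an equally spaced set on a line requires $j/\pi+O(1)\sim d/(2\pi)$ training points, where $j$ is the first positive zero of the Bessel function $J_{d/2-1}$. An explicit kernel attains this bound.

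## 1 Introduction

A diffusion model driven by the exact *empirical score function* (ESF) can only return its training points. One proposed explanation for the novel samples seen in practice is that training smooths the ESF (Scarvelis et al., 2025). Anonymous (n.d.) gave a solvable example. Equally spaced points are placed on a coordinate axis, and a piece-wise linear proxy for the ESF is averaged over a cube whose size depends on time. The score-matching loss then stays bounded, while the generated distribution has positive density along the whole segment spanned by the data.

That example uses a cube aligned with the data, and the paper observes that recovering an unknown subspace calls for a rotation-invariant smoothing. Its appendix supplies a nonlinear one. The natural linear candidate is convolution with an isotropic kernel, which is also a standard model in later work (Gabriel et al., 2025; Farghly et al., 2025).

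In this work, we find the limits of that candidate, allowing an arbitrary isotropic probability kernel at each time. The limits depend on the *ambient* dimension $d$, even when the data lie on a line.

1. For $d\le3$, the example extends to equally spaced points on any line, with the exact ESF and bounded loss (Proposition 1).
2. For $d\ge4$ and any training set on a line, finite loss forces almost sure memorization. For data in a $k$-dimensional subspace, the corresponding threshold in $d$ is of order $k^2$, up to a logarithmic factor (Theorem 4 and Proposition 5).
3. For $d\ge 4$ and equally spaced data on a line, with no constraint on the loss, a length of about $d/(4\pi)$ gaps at each end cannot contain a filled gap. We determine this length to within half a gap in every such dimension (Theorem 6).

### 1.1 Notations

The training set $S\subset\mathbb R^d$ has $n\ge2$ points, diameter $\ell$ and minimum separation $2\Delta$. We write $Q(x)$ for a training point nearest to $x$, and $\Theta$ for a uniform point on the unit sphere of $\mathbb R^d$. We set

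$$c_d:=\frac{\sqrt{2d}}{d-1},\qquad \nu:=\frac d2-1,\qquad \rho_d:=\frac{j}{2\pi},$$

where $j$ is the first positive zero of $J_\nu$. Constants in $O(\cdot)$ as $t\to0$ may depend on $S$, $d$ and the kernels.

## 2 Background

Let $p_t=\frac1n\sum_{y\in S}\mathcal N(y,tI)$. The ESF is $\nabla\log p_t(x)=(m_t(x)-x)/t$, where

$$m_t(x)=\sum_{y\in S}w_y(x)\,y,\qquad w_y(x)\propto e^{-|x-y|^2/(2t)},\qquad \sum_y w_y(x)=1 .$$

The map $m_t$ is the gradient of the convex function $\psi_t(x)=t\log\sum_y e^{(\langle x,y\rangle-|y|^2/2)/t}$.

An *isotropic schedule* is a measurable family $(\mu_t)_{0<t\le t_0}$ of probability laws on $[0,\infty)$. It may depend on $S$. With $R_t\sim\mu_t$ independent of $\Theta$, define

$$D_t^r(x):=\mathbb E\,m_t(x+r\Theta),\qquad D_t(x):=\mathbb E\,m_t(x+R_t\Theta),\qquad s_t(x):=\frac{D_t(x)-x}{t}.$$

When $\mathbb ER_t<\infty$, the field $s_t$ is the convolution of the ESF with the law of $R_t\Theta$. Every rotation-invariant probability kernel has this form.

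We run the probability flow ODE $\frac{d}{dt}x=-\frac12s_t(x)$ (Song et al., 2021) backward from $x\sim p_{t_0}$. In the logarithmic time $u=\frac12\log(t_0/t)$, it reads

$$\frac{d}{du}x_u=D_t(x_u)-x_u,\qquad t=t_0e^{-2u}. \tag{1}$$

The field $D_t$ takes values in the convex hull of $S$, and its derivatives are bounded locally uniformly in $t>0$. Hence (1) has a global flow of diffeomorphisms. A point is an *output* if some trajectory converges to it as $u\to\infty$. The *output law* $\hat p_0$ is the law of the limit, on the event that the limit exists.

The *training loss* is $\int_0^{t_0}L_t\,dt$, where

$$L_t:=t\,\mathbb E_{x\sim p_t}|s_t(x)-\nabla\log p_t(x)|^2=t^{-1}\,\mathbb E_{x\sim p_t}|D_t(x)-m_t(x)|^2 .$$

This is objective (4) of Anonymous (n.d.), whose Proposition 2 shows that $L_t$ is bounded at small $t$ in their example.

If $S$ lies in an affine subspace, then $D_t(x)$ depends only on the projection of $x$ onto it, and the normal component of $x_u$ decays as $e^{-u}$. We therefore study (1) inside the subspace. The ambient dimension enters only by restricting which projected kernels can occur.

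## 3 Mathematical Analysis

### 3.1 Up to three dimensions

By Archimedes' theorem, each one-dimensional projection of a uniform point on the sphere in $\mathbb R^3$ is uniform. On collinear data, a spherical average therefore equals the average over an aligned cube, whatever the direction of the line.

**Proposition 1.** *Let $d\le3$, and let $S$ be equally spaced on any line. Let $\tau_t=\Delta-\sqrt{\kappa t}$, with $\kappa\ge0$ and $\kappa t_0<\Delta^2$. At time $t$, use as kernel the law of the first $d$ coordinates of a uniform point on the sphere of radius $\tau_t$ in $\mathbb R^3$. Then $\sup_tL_t<\infty$, and $\hat p_0$ has a positive density on every open gap between adjacent training points.*

This proposition is proved in Appendix A.2. It is classical that no isotropic law has uniform projections when $d\ge4$. That fact excludes one kernel, whereas we want to treat all schedules, including those that never converge.

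### 3.2 Effect on the denoising dynamics

A smoothed denoiser can pull a point away from its nearest training point only where the denoiser also expands volume. This follows from an inequality for convex functions.

**Lemma 2.** *Let $d\ge2$ and $r>0$, and let $f\ge0$ be smooth and convex on $\mathbb R^d$. Then*

$$|\mathbb E\nabla f(r\Theta)|\le c_d\,r\;\mathbb E\operatorname{tr}\nabla^2f(r\Theta)+\sqrt{2d}\,f(0)/r .$$

The flow stays in a bounded set, so it cannot expand volume forever. This limits the distance of a typical trajectory from the data.

**Proposition 3.** *Let $d\ge2$, and let $S$ lie in a $k$-dimensional affine subspace. Fix an isotropic schedule and $\bar r>0$, and put $\omega(u):=\mathbb P(R_t>\bar r)$. For almost every initial point,*

$$\limsup_{U\to\infty}\frac1U\int_0^U\operatorname{dist}(x_u,S)\,du\;\le\;k\,c_d\,\bar r+\ell\,\limsup_{U\to\infty}\frac1U\int_0^U\omega(u)\,du .$$

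The proofs are in Appendices A.3 and A.4. No assumption on the loss is needed here.

For example, the kernel $\mathcal N(0,\sigma^2I)$ gives the same tangential dynamics in every ambient dimension. Take $\bar r=(1+\epsilon)\sigma\sqrt d$, and let $d\to\infty$ and then $\epsilon\to0$. This shows that its output law is supported within distance $\sqrt2\,k\sigma$ of $S$.

### 3.3 Finite loss forces memorization

We will see that finite loss confines the kernels asymptotically to radius $\Delta$. Proposition 3 then brings trajectories to within about $kc_d\Delta$ of the data. The constant $c_d$ is less than $1$ exactly when $d\ge4$.

**Theorem 4.** *Let $S$ be any training set in a $k$-dimensional affine subspace of $\mathbb R^d$. Suppose that $k=1$ and $d\ge4$, or that $k\ge2$ and $d\ge13k^2$. For every isotropic schedule with finite training loss, almost every trajectory of (1) converges to a point of $S$.*

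For $k=1$ the threshold is exact, by Proposition 1. For large $k$ it cannot be improved by more than a factor of order $\log k$.

**Proposition 5.** *Let $k\le d<k^2/(4\log(k+1))$, and let $S$ be the vertex set of a regular $k$-simplex. At all times, use the uniform law on the ball of radius $\Delta$ as kernel. Then $\sup_tL_t<\infty$, and $\hat p_0$ gives positive mass to the centroid.*

These results are proved in Appendices A.6 and A.7.

### 3.4 Interpolation without a constraint on the loss

We now drop the requirement that the smoothed score fit the data. Wide kernels become available, and interpolation is possible again, but only far from the ends of the data.

**Theorem 6.** *Let $d\ge4$, and let $S=\{0,1,\dots,N\}$ lie on a line in $\mathbb R^d$, so that $n=N+1$.*

*(a) For any isotropic schedule, if the outputs are dense in an interval of length one, then that interval lies in $[\rho_d-\frac12,\;N-\rho_d+\frac12]$.*

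*(b) There is a time-independent isotropic kernel, depending only on $d$, for which $\hat p_0$ has a positive density on $(\rho_d,\;N-\rho_d)$ whenever $N>2\rho_d$.*

The theorem is proved in Appendix A.9. We have $\rho_d>\frac12$ for $d\ge4$ (Appendix A.8). So part (a) gives $\mathrm{KL}(\mathrm{Unif}[0,N]\,\|\,\hat p_0)=\infty$ for every $N$ and every schedule. The finite bound in Corollary 5 of Anonymous (n.d.) thus has no isotropic counterpart in these dimensions.

The proof shows that filling a unit interval requires a projected limiting kernel that is uniform modulo one. The Fourier transform of such a kernel vanishes at every nonzero integer frequency. A sphere of radius $\rho_d$ removes the first frequency, and no kernel of smaller radius can. The next lemma removes all the other frequencies while adding only $\frac12$ to the radius.

**Lemma 7.** *Let $d\ge4$, and let $H$ be independent of $\Theta$ with density $1+\cos2\pi x$ on $[-\frac12,\frac12]$. Then $\rho_d\Theta_1+H$ is the one-dimensional projection of an isotropic probability law on $\mathbb R^d$.*

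The difficulty is nonnegativity in $\mathbb R^d$, since $H$ alone is not such a projection. In Appendix A.8, we obtain the kernel by driving the wave equation on a sphere for half a period.

Let $n^*(d)$ be the least number of equally spaced collinear points for which some isotropic schedule has outputs dense between two adjacent points. Applying Theorem 6 to intervals with integer endpoints gives:

**Corollary 8.** *For $d\ge4$,*

$$2\lceil\rho_d-\tfrac12\rceil+2\;\le\;n^*(d)\;\le\;2\lceil\rho_d\rceil+2 .$$

*In particular, $n^*(d)=j/\pi+O(1)=d/(2\pi)+O(d^{1/3})$.*

The last equality uses $\nu+1.8557\,\nu^{1/3}<j<\nu+1.8558\,\nu^{1/3}+1.0332\,\nu^{-1/3}$ for $\nu>0$ (Qu & Wong, 1999).

**Cubic grids.** For $S=\{0,\dots,N\}^k\times\{0\}^{d-k}$, the density $p_t$ is a product, and (1) splits into $k$ copies of the dynamics on a line. Hence the smallest such grid on which isotropic smoothing can fill a cell has $n^*(d)^k$ points.

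## 4 Numerical illustrations

The table evaluates Corollary 8, using tabulated Bessel zeros for $d=4,16$ and the bounds above for larger $d$. The first column comes from Proposition 1.

| $d$ | $\le3$ | 4 | 16 | 64 | 784 | 3072 |
|---|---|---|---|---|---|---|
| $\rho_d$ | – | 0.61 | 1.76 | 5.9 | 64.4 | 247.7 |
| $n^*(d)$ | 2 | 4 | 6 | 14 | 130–132 | 498 |

In the pixel space of $32\times32$ color images, exactly 498 equally spaced points on a line are needed before any isotropic schedule can join two neighbors. By Theorem 4, every schedule that does so with positive density has infinite training loss.

## 5 Discussions and Limitations

Every schedule we consider recovers the affine hull of the data. What high dimension obstructs is spreading mass between the training points. For $d\ge4$, a smoothing mechanism that fits collinear data with finite loss and also interpolates cannot be an isotropic convolution with a probability kernel. Aligned cubes and the nonlinear operator of Anonymous (n.d.) are two ways around this restriction.

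**Limitations.** Our results concern the exact ODE as $t\to0$. They do not cover stochastic samplers, finitely many steps, or signed or location-dependent kernels.

The obstruction in Theorem 6(a) can act slowly. A Gaussian kernel whose width is of order $\sqrt n$ gaps leaves a limiting drift near the middle of the data that is exponentially small in $n$, so an early-stopped sampler may appear to interpolate. That theorem also assumes equal spacing, and it does not exclude shorter intervals or isolated novel outputs. Finally, we have not closed the logarithmic gap between Theorem 4 and Proposition 5.

## 6 Related works

**Score smoothing.** The closest work is Anonymous (n.d.). Its extended treatment by Chen (2026) obtains the smoothed score as a near-minimizer of a rotation-invariant variational problem, which lies outside our class. Scarvelis et al. (2025) show that a Monte-Carlo smoothed score generates barycenters of training points. Gabriel et al. (2025) bound the bias and variance of Gaussian smoothing. They and Farghly et al. (2025) show that smoothing acts only tangentially on data in a subspace, which is the reduction used in Section 2. Yao & Paulin (2026) counter barycentric collapse by matching moments. To our knowledge, thresholds in the ambient dimension over all isotropic schedules have not been obtained before.

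**Memorization.** Pidstrigach (2022), Baptista et al. (2025) and Liao (2026) study convergence to the training set under the exact ESF or under controlled score errors. Theorem 4 instead combines a loss condition with a symmetry of the smoothing. Proposition 1 shows that the loss condition alone does not suffice.

**Origins of the tools.** Projections of isotropic laws were studied by Schoenberg (1938) and Eaton (1981). Uniformity modulo one is the condition of Schuchman (1964) for dithered quantization; see also Lipshitz et al. (1992). The volume argument in Proposition 3 is in the spirit of the dual Lyapunov method of Rantzer (2001). Bessel zeros govern several extremal problems for radial Fourier transforms (Gorbachev et al., 2020). Building compactly supported kernels from wave propagation goes back at least to Cheeger et al. (1982).

## References

Anonymous. On the interpolation effect of score smoothing. Manuscript under double-blind review, n.d.

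R. Baptista, A. Dasgupta, N. Kovachki, A. Oberai, and A. Stuart. Memorization and regularization in generative diffusion models. arXiv:2501.15785, 2025.

J. Cheeger, M. Gromov, and M. Taylor. Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. *J. Differential Geom.*, 17, 1982.

Z. Chen. On the interpolation effect of score smoothing in diffusion models. *ICLR*, 2026. arXiv:2502.19499.

M. Eaton. On the projections of isotropic distributions. *Ann. Statist.*, 9, 1981.

T. Farghly, P. Potaptchik, S. Howard, G. Deligiannidis, and J. Pidstrigach. Diffusion models and the manifold hypothesis: Log-domain smoothing is geometry adaptive. arXiv:2510.02305, 2025.

F. Gabriel, F. Ged, M. Han Veiga, and E. Schertzer. Kernel-smoothed scores for denoising diffusion: A bias-variance study. arXiv:2505.22841, 2025.

D. Gorbachev, V. Ivanov, and S. Tikhonov. Uncertainty principles for eventually constant sign bandlimited functions. *SIAM J. Math. Anal.*, 52, 2020.

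Z. Liao. Terminal localization of empirical reverse diffusions under singular score errors. arXiv:2610.40374, 2026.

S. Lipshitz, R. Wannamaker, and J. Vanderkooy. Quantization and dither: A theoretical survey. *J. Audio Eng. Soc.*, 40, 1992.

J. Pidstrigach. Score-based generative models detect manifolds. *NeurIPS*, 2022.

C. K. Qu and R. Wong. "Best possible" upper and lower bounds for the zeros of the Bessel function $J_\nu(x)$. *Trans. Amer. Math. Soc.*, 351, 1999.

A. Rantzer. A dual to Lyapunov's stability theorem. *Systems Control Lett.*, 42, 2001.

C. Scarvelis, H. Sáez de Ocáriz Borde, and J. Solomon. Closed-form diffusion models. *TMLR*, 2025.

I. J. Schoenberg. Metric spaces and completely monotone functions. *Ann. of Math.*, 39, 1938.

L. Schuchman. Dither signals and their effect on quantization noise. *IEEE Trans. Commun. Technol.*, 12, 1964.

Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

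Z. Yao and D. Paulin. Training-free generative sampling via moment-matched score smoothing. arXiv:2605.14276, 2026.

## A Appendix

### A.1 Two auxiliary lemmas

Let $\Gamma_{y,y'}$ be the hyperplane bisecting $y$ and $y'$. For $q=Q(x)$, we have $w_y/w_q=\exp(-|y-q|\operatorname{dist}(x,\Gamma_{y,q})/t)$. Hence

$$|m_t(x)-Q(x)|\le\ell\sum_{y\ne q}\exp\big(-2\Delta\operatorname{dist}(x,\Gamma_{y,q})/t\big). \tag{2}$$

In particular, for data on a line, $\|m_t-Q\|_{L^1(\mathbb R)}=O(t)$.

**Lemma 9.** *Suppose that $R_t\le\Delta$. Suppose also that the densities of $R_t\Theta_1$ and the Lipschitz constants of $D_t$ are bounded uniformly in $t$. Then $\sup_tL_t<\infty$.*

*Proof.* For $y\in S$, we have $Q(y+R_t\Theta)=y$ almost surely. So (2) and the density bound give $|D_t(y)-y|=O(t)$. For a standard Gaussian $Z$, the Lipschitz bound then gives $\mathbb E|D_t(y+\sqrt tZ)-y|^2=O(t)$. Also $\mathbb E|m_t(y+\sqrt tZ)-y|^2=O(t)$, by (2) on the event $|\sqrt tZ|\le\Delta/2$ and Markov's inequality on its complement. Thus $tL_t=O(t)$. □

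**Lemma 10.** *Let $S$ lie on a line, and let $I$ be an open interval of that line. Suppose that $\|D_t-\mathrm{id}\|_{C^1(I')}=O(\sqrt t)$ for every compact interval $I'\subset I$. Then $\hat p_0$ has a positive density on $I$.*

*Proof.* In the variable $\sigma=\sqrt t$, the dynamics on the line is $dx/d\sigma=(x-D_{\sigma^2}(x))/\sigma$. On each $I'$, the right-hand side is bounded and Lipschitz in $x$, uniformly down to $\sigma=0$. Hence every $z\in I$ is the value at $\sigma=0$ of exactly one solution. By Grönwall's inequality, the map sending $z$ to the position of that solution at time $t_0$ is increasing and locally bi-Lipschitz. The marginal of $p_{t_0}$ on the line has a continuous positive density, so the claim follows by a change of variables. □

### A.2 Proof of Proposition 1

The projection of the kernel onto the line is uniform on $[-\tau_t,\tau_t]$. Therefore

$$D_t(x)=\frac1{2\tau_t}\int_{x-\tau_t}^{x+\tau_t}m_t,\qquad D_t'(x)=\frac{m_t(x+\tau_t)-m_t(x-\tau_t)}{2\tau_t}.$$

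Since $\tau_t\ge\tau_{t_0}>0$, Lemma 9 bounds the loss.

Let $I'$ be a compact subinterval of an open gap $(a-\Delta,a+\Delta)$. For small $t$ and $x\in I'$, the average of $Q$ over $[x-\tau_t,x+\tau_t]$ is $a+(x-a)\Delta/\tau_t$. The points $x\pm\tau_t$ stay a fixed distance from all midpoints of gaps. By (2),

$$D_t(x)=a+(x-a)\Delta/\tau_t+O(t),\qquad D_t'(x)=\Delta/\tau_t+O(t).$$

As $\Delta/\tau_t=1+O(\sqrt t)$, Lemma 10 applies. □

### A.3 Proof of Lemma 2

By scaling and rotation, it suffices to take $r=1$ and bound $\mathbb E\,\partial_1f$. All functions below are evaluated at $\Theta$, and $\partial_rg:=\langle\Theta,\nabla g\rangle$. Apply the divergence theorem on a ball and differentiate in its radius. This gives, for smooth $g$,

$$\mathbb E\,\partial_ig=\mathbb E\big[\Theta_i\,(\partial_rg+(d-1)g)\big]. \tag{3}$$

Set $a:=f(0)$, $B:=\mathbb E\operatorname{tr}\nabla^2f/(d-1)$ and $G:=\partial_rf+(d-1)f+a$.

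Summing (3) over $i$ with $g=\partial_if$ gives

$$(d-1)B=\mathbb E\langle\Theta,\nabla^2f\,\Theta\rangle+(d-1)\,\mathbb E\,\partial_rf,$$

so $\mathbb E\,\partial_rf\le B$. Convexity gives $\partial_rf\ge f-a$. Consequently,

$$G\ge0,\qquad \mathbb Ef\le B+a,\qquad \mathbb EG\le d(B+a).$$

Next, (3) with $i=1$ and $g=\partial_1f$ gives

$$(d-1)\,\mathbb E[\Theta_1\partial_1f]=\mathbb E\langle e_1-\Theta_1\Theta,\nabla^2f\,e_1\rangle\le(d-1)B,$$

because $|e_1-\Theta_1\Theta|\le1$ and $\nabla^2f\succeq0$. With $g=x_1f$, it gives

$$\mathbb E[\Theta_1^2G]=\mathbb Ef+\mathbb E[\Theta_1\partial_1f]-\mathbb E[\Theta_1^2f]+a/d\le2(B+a).$$

Finally, (3) with $g=f$ and the Cauchy–Schwarz inequality yield

$$\mathbb E\,\partial_1f=\mathbb E[\Theta_1G]\le\big(\mathbb EG\cdot\mathbb E[\Theta_1^2G]\big)^{1/2}\le\sqrt{2d}\,(B+a).$$

□

### A.4 Proof of Proposition 3

**Step 1: a pointwise bound.** Fix $\epsilon>0$. We claim that for all small $t$, all $r\le\bar r$, all $x$ and $q=Q(x)$,

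$$|D_t^r(x)-q|\le c_d\,\bar r\operatorname{div}D_t^r(x)+\epsilon. \tag{4}$$

Put $M:=\sqrt{2d}\,(\log n)/\epsilon$. If $r\ge Mt$, apply Lemma 2 to

$$f(v)=\psi_t(x+v)-\langle x+v,q\rangle+|q|^2/2 .$$

This function is convex and nonnegative, with $f(0)\le t\log n$ and $\nabla f(v)=m_t(x+v)-q$. So (4) holds.

If $r<Mt$, then $w_q\ge e^{-M\ell}/n$ on the sphere of radius $r$ around $x$. Moreover,

$$t\operatorname{div}m_t=\sum_yw_y|y-m_t|^2\ge w_q|q-m_t|^2 .$$

On that sphere, therefore,

$$|m_t-q|\le\epsilon+\frac{|m_t-q|^2}{4\epsilon}\le\epsilon+\frac{ne^{M\ell}\,t}{4\epsilon}\operatorname{div}m_t .$$

Averaging proves (4) once $t$ is small.

**Step 2: volume.** We work in the $k$-dimensional subspace, where $D_t$ has the same divergence as in $\mathbb R^d$. Let $\mathcal J_U(x_0)$ be the Jacobian determinant of the flow up to time $U$. By Liouville's formula,

$$\int_0^U\operatorname{div}D_t(x_u)\,du=kU+\log\mathcal J_U .$$

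Any ball $A$ containing $S$ is forward invariant, so $\int_A\mathcal J_U\le|A|$. By Markov's inequality and the Borel–Cantelli lemma, almost every $x_0$ satisfies $\mathcal J_U\le U^2$ for all large integers $U$.

**Step 3: distance to the data.** The function $W(u):=\operatorname{dist}(x_u,S)$ is bounded and Lipschitz. Comparing it with the distance to the fixed point $q=Q(x_u)$ shows that $W'\le-W+|D_t(x_u)-q|$ almost everywhere.

Now integrate (4) against $\mu_t$. For $r>\bar r$, use $\operatorname{div}D_t^r\ge0$ and $|D_t^r-q|\le\ell$ instead. For almost every large $u$, we obtain

$$W'+W\le c_d\,\bar r\operatorname{div}D_t(x_u)+\epsilon+\ell\,\omega(u).$$

Integrate up to an integer $U$, divide by $U$, and use Step 2. Letting $U\to\infty$ and then $\epsilon\to0$ proves the bound. Restricting to integer $U$ loses nothing, because $W$ is bounded. □

### A.5 Limiting kernels

Let $d\ge2$, and let $\mathcal G$ be the open set of points with a unique nearest training point. For $x\in\mathcal G$ and $r\in[0,\infty]$, put $D_0^r(x):=\mathbb E\,Q(x+r\Theta)$. At $r=\infty$, we read $Q(x+r\Theta)$ as the maximizer of $\langle\Theta,y\rangle$ over $y\in S$.

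Ties have probability zero, since a hyperplane meets a sphere in a null set. By dominated convergence,

$$D_{t_i}^{r_i}(x_i)\to D_0^r(x)\quad\text{whenever }(x_i,r_i,t_i)\to(x,r,0),\ x\in\mathcal G,\ r\in[0,\infty]. \tag{5}$$

By compactness of $[0,\infty]$, the map $r\mapsto D_0^r(x)$ is continuous, and $\sup_r|D_t^r(x')-D_0^r(x)|\to0$ as $(x',t)\to(x,0)$.

A *limit law* is a weak limit, on $[0,\infty]$, of the averages $\int_U^{U+1}\mu_{t}\,du$ along a sequence $U\to\infty$. Limit laws exist by compactness. For a limit law $\mu$, set $\bar D(x):=\int D_0^r(x)\,d\mu(r)$.

**Lemma 11.** *Let $\mu$ be any limit law.*

*(a) Every output $z\in\mathcal G$ satisfies $\bar D(z)=z$.*

*(b) If the training loss is finite, then $\mu([0,\Delta])=1$.*

*Proof.* (a) Integrate (1) over $[U,U+1]$, and pass to the limit along the sequence defining $\mu$. The left-hand side tends to $0$. By (5), the right-hand side tends to $\bar D(z)-z$.

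(b) The training loss equals $2\int_0^\infty\mathbb E_{p_t}|D_t-m_t|^2\,du$. If it is finite, then for each $y\in S$,

$$\int_U^{U+1}\mathbb E\,\big|D_t(y+\sqrt tZ)-m_t(y+\sqrt tZ)\big|\,du\to0 .$$

By (5), it follows that $\bar D(y)=y$.

Let $R\sim\mu$, let $r^*$ be the largest point in the support of $\mu$, and suppose that $r^*>\Delta$. Let $S'$ be the set of training points that have another training point at distance less than $2r^*$. This set is nonempty. Choose an extreme point $y$ of its convex hull.

Almost surely, $Q(y+R\Theta)\in S'$. This is clear if $r^*=\infty$. Otherwise, a unique nearest point $y'\ne y$ satisfies $|y'-y|<2R\le 2r^*$. The mean of $Q(y+R\Theta)$ is the extreme point $y$, so $Q(y+R\Theta)=y$ almost surely.

On the other hand, some $y'\ne y$ has $|y'-y|<2r^*$. With positive probability, $R\langle\Theta,y'-y\rangle>|y'-y|^2/2$, and then $Q(y+R\Theta)\neq y$. This is a contradiction. □

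### A.6 Proof of Theorem 4

By Lemma 11(b), for every $\bar r>\Delta$ the function $\omega(u)=\mathbb P(R_t>\bar r)$ satisfies

$$\int_U^{U+1}\omega(u)\,du\to0 . \tag{6}$$

If $k=1$, then $c_d\le c_4=\sqrt8/3<1$, and we fix $\theta\in(c_d,1)$. If $k\ge2$, then $k^2c_d^2\le2k^2/(d-2)<1/4$, and we set $\theta=\frac12$. In both cases $kc_d<\theta$. We work inside the subspace.

**Step 1: attraction near the data.** We claim that for $y\in S$,

$$|D_0^r(y+h)-y|<|h|\qquad\text{whenever }0<|h|\le\theta\Delta\text{ and }r\le\Delta. \tag{7}$$

*Case $k=1$.* By reflection, take $h>0$. Then $y+h+r\Theta_1\in(y-\Delta,y+2\Delta)$. If no training point lies to the right of $y$, the left-hand side of (7) is zero. Otherwise, let the next point be $y+2g$, where $g\ge\Delta$. Then

$$0\le D_0^r(y+h)-y\le2g\,\mathbb P(\Theta_1>s),\qquad s:=(g-h)/\Delta>0 .$$

This vanishes if $s\ge1$. For $d\ge4$, the density of $\Theta_1$ is proportional to $(1-x^2)^{(d-3)/2}$, which is strictly decreasing on $[0,1]$. So for $s<1$ we have $\mathbb P(\Theta_1>s)<(1-s)/2$, and

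$$D_0^r(y+h)-y<g(1-s)=h-(g-\Delta)(g-h)/\Delta\le h .$$

*Case $k\ge2$.* Let $\Pi$ be the orthogonal projection onto the directions of the subspace. Put $v=h+r\Pi\Theta$ and $\eta=|h|/\Delta\le\frac12$. We always have $|Q(y+v)-y|\le2|v|\le3\Delta$. Also $Q(y+v)=y$ unless $|v|\ge\Delta$, which requires $|\Pi\Theta|\ge1-\eta$.

The density of $|\Pi\Theta|$ is proportional to $x^{k-1}(1-x^2)^{(d-k-2)/2}$. It decreases on $[\frac12,1]$, because $(k-1)/(d-3)\le\frac14$. Since $\mathbb E|\Pi\Theta|^2=k/d$,

$$\mathbb P(|\Pi\Theta|\ge1-\eta)\le2\eta\,\mathbb P(|\Pi\Theta|\ge\tfrac12)\le8\eta k/d .$$

The left-hand side of (7) is thus at most $24k|h|/d<|h|$.

**Step 2: capture.** Fix $\theta_1\in(kc_d,\theta)$. Apply Proposition 3 and (6) with $\bar r$ slightly larger than $\Delta$. For almost every trajectory, there is then some $y\in S$ such that $|x_u-y|\le\theta_1\Delta$ at arbitrarily large times.

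Fix $\epsilon\in(0,\theta_1\Delta)$. The shell $\epsilon\le|x-y|\le\theta\Delta$ is a compact subset of $\mathcal G$. By (5), (7) and compactness, there are $\gamma>0$ and $\bar r>\Delta$ such that

$$|D_t^r(x)-y|\le|x-y|-\gamma$$

on the shell, for all $r\le\bar r$ and all small $t$. With $\omega$ defined by this $\bar r$, a trajectory in the shell at a late time satisfies

$$\tfrac{d}{du}|x_u-y|\le-\gamma+\ell\,\omega(u).$$

Take $0<\delta<\min\{\gamma/2,\ \epsilon,\ (\theta-\theta_1)\Delta\}$. By (6), we have $\ell\int\omega\le\delta(T+1)$ over every sufficiently late time interval of length $T$. If such an interval is spent in the shell, $|x_u-y|$ increases over it by at most $\delta-\gamma T/2$.

After a late visit to distance at most $\theta_1\Delta$, the trajectory therefore cannot reach the outer boundary of the shell. It reaches distance at most $\epsilon$ in finite time, and afterwards stays within $\epsilon+\delta<2\epsilon$ of $y$. As $\epsilon$ was arbitrary, $x_u\to y$. □

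### A.7 Proof of Proposition 5

Place the centroid at the origin, so that $|y|^2=2\Delta^2k/(k+1)\le2\Delta^2$ for $y\in S$. By the divergence theorem,

$$\nabla D_t(x)=\frac d\Delta\,\mathbb E\big[m_t(x+\Delta\Theta)\,\Theta^\top\big].$$

This is uniformly bounded, so Lemma 9 bounds the loss. With $m_0:=Q$, dominated convergence shows that it is also jointly continuous on $\mathbb R^d\times[0,t_0]$.

The symmetry group of the simplex acts irreducibly on its span. Hence $D_t(0)=0$ and $\nabla D_t(0)=\lambda_t\Pi$, where $\Pi$ projects onto the span and $\lambda_t\ge0$. The bound $\mathbb Ee^{a\Theta_1}\le e^{a^2/(2d)}$ gives the usual maximal inequality, so

$$k\lambda_t\le\frac d\Delta\,\mathbb E\max_{y\in S}\langle y,\Theta\rangle\le\frac d\Delta\cdot\sqrt2\,\Delta\sqrt{\frac{2\log(k+1)}{d}}=2\sqrt{d\log(k+1)}<k .$$

By continuity, there is a ball around the origin on which $\|\nabla D_t\|\le\lambda<1$ for all $t\le t_0$. Every trajectory starting in this ball converges to the origin, and the ball has positive mass under $p_{t_0}$. □

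### A.8 Proof of Lemma 7

We multiply all lengths by $2\pi$, so that the sphere has radius $j$. Put $c:=\nu^2-\frac14=(d-1)(d-3)/4>0$, and

$$\Lambda(\lambda):=\mathbb E\cos(\lambda\Theta_1)\propto\lambda^{-\nu}J_\nu(\lambda).$$

It suffices to find a nonnegative radial function whose Fourier transform, at frequencies of norm $\lambda$, is a positive multiple of

$$\Lambda(j\lambda)\int_0^\pi(1+\cos s)\cos(\lambda s)\,ds. \tag{8}$$

**Step 1: a bound on $j$.** The function $\phi(r)=\sqrt r\,J_\nu(r)$ satisfies $-\phi''+c\phi/r^2=\phi$ and $\phi(0)=\phi(j)=0$. Choose $r_*\in(0,j)$ with $\phi'(r_*)=0$. On each of $[0,r_*]$ and $[r_*,j]$, integration by parts gives $\int\phi^2=\int(\phi'^2+c\phi^2/r^2)$.

Wirtinger's inequality, for functions vanishing at one endpoint, now gives $r_*^2\ge\pi^2/4+c$ and $j-r_*\ge\pi/2$. Hence $(j-\pi/2)^2\ge\pi^2/4+c$, that is,

$$j(j-\pi)\ge c. \tag{9}$$

In particular, $j>\pi$.

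**Step 2: a forced wave.** Let $V(x):=c/(j+x)^2$, which is bounded on $[-\pi,\pi]$. On the triangle $|x|\le s\le\pi$, use the coordinates $\alpha=(s+x)/2$ and $\beta=(s-x)/2$. Define

$$v_0:=1-\cos(s-|x|)=2\sin^2\min(\alpha,\beta),$$

$$(\mathcal Tv)(\alpha,\beta):=\int_0^\alpha\!\!\int_0^\beta V(\alpha'-\beta')\,v(\alpha',\beta')\,d\beta'd\alpha' .$$

In the supremum norm, $\|\mathcal T^i\|\le(\pi^2\|V\|_\infty)^i/(i!)^2$. So $v:=\sum_{i\ge0}(-\mathcal T)^iv_0$ is continuous and solves $v=v_0-\mathcal Tv$. It vanishes on $s=|x|$, and we extend it by zero to $s<|x|$. By d'Alembert's formula,

$$v_{ss}-v_{xx}+Vv=2\sin(s)\,\mathbf 1_{s>0}\,\delta_0(x)$$

in the sense of distributions for $s<\pi$.

For $z\in\mathbb R^d$, set $F(s,z):=|z|^{-(d-1)/2}\,v(s,|z|-j)$. This function is continuous and supported in $j-\pi\le|z|\le j+\pi$, away from the origin. The Laplacian of a radial function $r^{-(d-1)/2}v$ is $r^{-(d-1)/2}(v_{rr}-cv/r^2)$. Thus $F$ solves the wave equation in $\mathbb R^d$ with zero initial data. Its source is $C\sin s$ times the uniform law on $|z|=j$, for some $C>0$.

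Taking Fourier transforms in $z$ gives $\hat F_{ss}+\lambda^2\hat F=C\sin(s)\Lambda(j\lambda)$. Therefore

$$\hat F(\pi,\lambda)=C\Lambda(j\lambda)\int_0^\pi\sin(\pi-s)\,\frac{\sin\lambda s}{\lambda}\,ds .$$

An integration by parts turns this into $C$ times (8).

**Step 3: nonnegativity.** In the integral defining $\mathcal Tv_0$, change variables to $a=\min(\alpha',\beta')$ and $x'=\alpha'-\beta'$. Then

$$(\mathcal Tv_0)(\alpha,\beta)=\int_0^{\min(\alpha,\beta)}2\sin^2a\int_{a-\beta}^{\alpha-a}V(x')\,dx'\,da .$$

The inner interval contains $0$ and has length at most $l:=\pi-2a$. Since $V$ is decreasing, (9) gives

$$\int_{a-\beta}^{\alpha-a}V\le\int_{-l}^0V=\frac{c\,l}{j(j-l)}\le l\le2\tan(l/2)=2\cot a .$$

It follows that

$$\mathcal Tv_0\le\int_0^{\min(\alpha,\beta)}4\sin a\cos a\,da=v_0 .$$

The operator $\mathcal T$ preserves nonnegativity, so

$$v=\sum_{i\ge0}\mathcal T^{2i}(v_0-\mathcal Tv_0)\ge0 .$$

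Thus $F(\pi,\cdot)$ is the required function. □

### A.9 Proof of Theorem 6

**Part (a).** Suppose that the outputs are dense in $(b,b+1)$. Take a limit law $\mu$ and $R\sim\mu$, and put $\zeta:=R\Theta_1\in[-\infty,\infty]$. For $z$ on the line that is not the midpoint of a gap,

$$\bar D(z)=\sum_{i=1}^N\mathbb P\big(z+\zeta>i-\tfrac12\big).$$

The right-hand side is nondecreasing in $z$. By Lemma 11(a), it equals $z$ on a dense subset of $(b,b+1)$, and hence on the whole interval. So the laws of the $N$ variables $i-\frac12-\zeta$, restricted to $(b,b+1)$, sum to Lebesgue measure.

The events $\{i-\frac12-\zeta\in(b,b+1)\}$ are disjoint, and their probabilities sum to one. This has two consequences. First, almost surely,

$$-b-\tfrac12<\zeta<N-b-\tfrac12. \tag{10}$$

Second, $\zeta$ is uniform modulo one. In particular,

$$0=\mathbb E\cos(2\pi\zeta)=\mathbb E\,\Lambda(2\pi R).$$

Since $\Lambda>0$ on $[0,j)$, we must have $\mathbb P(R\ge\rho_d)>0$. The variable $\Theta_1$ is independent of $R$ and has support $[-1,1]$. So (10) forces $\rho_d\le b+\frac12$ and $\rho_d\le N-b-\frac12$, as claimed.

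**Part (b).** Use the kernel of Lemma 7 at all times. Its projected density $g$ is even, of class $C^1$, and vanishes outside $(-\rho_d-\frac12,\rho_d+\frac12)$. For every nonzero integer $i$,

$$\int g(x)\cos(2\pi ix)\,dx=\Lambda(ij)\;\mathbb E\cos(2\pi iH)=0 .$$

Indeed, the first factor vanishes for $|i|=1$ and the second for $|i|\ge2$. It follows that $\sum_{i\in\mathbb Z}g(x-i+\frac12)=1$ for all $x$.

For $x\in[\rho_d,N-\rho_d]$, the terms with $i\le0$ or $i>N$ vanish, so

$$(g*Q)'(x)=\sum_{i=1}^Ng\big(x-i+\tfrac12\big)=1 .$$

By symmetry, $(g*Q)(N/2)=N/2$. Hence $g*Q$ is the identity on this interval. Finally,

$$\|D_t-g*Q\|_{C^1}\le\|g\|_{C^1}\,\|m_t-Q\|_{L^1}=O(t),$$

and Lemma 10 gives a positive density on $(\rho_d,N-\rho_d)$. □
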